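# Optimal kink location from online linear summaries of heteroscedastic data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu's online B-spline method retains a few linear statistics of heteroscedastic data and uses them to locate the kinks of a regression function. We determine how accurately any $M$ linear statistics, chosen before the responses arrive, can do this. We consider periodic functions with one kink and a $W^{2,2}$ remainder, Gaussian errors, and an arbitrary known design with known variances and total precision at least 8. For randomized statistics and $M\ge20$, we find the optimal accuracy up to universal constants. For nonrandom statistics, our bounds match apart from a term of size $M^{-\Theta(M)}$, which appears in both. With $N$ equally spaced points and unit variance, the randomized rate is $(MN)^{-3/10}+N^{-3/8}$. The nonrandom rate is $M^{-1/2}N^{-1/4}+N^{-3/8}$ once $M\ge C\log N/\log\log N$. In contrast, cubic B-spline moments on $M$ intervals cannot beat the order $M^{-3/2}$ for any fixed knots and nonnegative weights.

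**Keywords:** B-spline function; heteroscedasticity; kink estimation; linear sketch; minimax lower bound

**Mathematics Subject Classification:** 41A15, 62C20, 62G05

## 1. Introduction

We observe a stream of responses from the model

$$y_i=f(x_i)+\sigma_i\varepsilon_i,\qquad i=1,\dots,N,\tag{1.1}$$

where the points $x_i\in[0,1]$ and the noise levels $\sigma_i>0$ are known, and the $\varepsilon_i$ are independent standard normal variables. The derivative $f'$ jumps at an unknown point $\tau$, called the kink, and the goal is to find $\tau$. In computerized tomography, kinks of a projection mark interfaces of the object.

Building on [2], Hu [1] proposed an online regularization method for (1.1). It retains the responses only through $M+3$ weighted B-spline moments, with $M\approx N^{1/5}$ recommended. Section 6.2 of [1] locates kinks numerically from the resulting spline, without an error bound. We ask how much these moments reveal about $\tau$, and how much could be gained by storing other linear statistics.

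Kink and change-point estimation from the full data is well understood [3–5]. In particular, the full-data exponent $3/8$ below belongs to the periodic Sobolev theory of Goldenshluger, Juditsky, Tsybakov and Zeevi [5], which is the closest statistical work. Particular summaries have also been studied: Fourier coefficients for piecewise smooth functions [6], random frequency samples for the shift of a known template [7], and spline sketches for lidar returns [8]. The memory bounds in [9, 10] concern estimation of a smooth curve, and [11] sketches the P-spline least squares problem. To our knowledge, the accuracy of kink estimation has not been optimized over all linear summaries of a given size, even for constant variance.

In this paper we carry out that optimization for general designs and variances. Table 1 shows the outcome in the simplest case. In order of magnitude, twenty random statistics do at least as well as $N^{1/5}$ B-spline moments. On the other hand, no choice of $o(N^{1/4})$ linear statistics reaches the full-data rate.

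**Table 1.** Order of the error in $\tau$ for $x_i=i/N$, $\sigma_i=1$ and large $N$.

| Stored information | Accuracy | At $M\asymp N^{1/5}$ |
|---|---|---|
| B-spline moments on $M$ intervals | at best $M^{-3/2}$ | at best $N^{-3/10}$ |
| Best $M$ fixed statistics, $M\ge C\log N/\log\log N$ | $M^{-1/2}N^{-1/4}+N^{-3/8}$ | $N^{-7/20}$ |
| Best $M$ random statistics, $M\ge20$ | $(MN)^{-3/10}+N^{-3/8}$ | $N^{-9/25}$ |
| All data | $N^{-3/8}$ | $N^{-3/8}$ |

Several ideas come from other settings. Signed bucket sums are those of CountSketch [12]. A gap between fixed and random measurements under $\ell^2$ perturbations is known in compressed sensing [13], as are lower bounds obtained by averaging measurement energy over locations [14]. Our local radius $r(t)$ is a version of the design-dependent bandwidths in [15, 16].

Section 2 states the main theorems and designs two algorithms. Section 3 proves the lower bounds, and Section 4 selects parameters that match them. Section 5 works out the equally spaced design. Section 6 treats the B-spline moments, and Section 7 concludes.

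## 2. Problem statement and algorithm design

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $\|\cdot\|$ for the $L^2(0,1)$ norm, $|\cdot|$ for the Euclidean norm, and $\delta_t$ for the Dirac mass at $t$.

### 2.1. Sketches and main results

To avoid endpoint effects we work on the circle $\mathbb T=\mathbb R/\mathbb Z$, and we extend functions and data periodically to $\mathbb R$. Let $\kappa$ be the periodic function equal to $x(1-x)/2$ on $[0,1]$. Put $\kappa_\tau=\kappa(\cdot-\tau)$, so that $\kappa_\tau''=\delta_\tau-1$. The function class is

$$\mathcal F=\{a\kappa_\tau+g:\ |a|\ge1,\ \tau\in\mathbb T,\ g\in W^{2,2}(\mathbb T),\ \|g''\|\le1\}.$$

**Definition 1.** A *sketch of size $M$* is a random matrix $S\in\mathbb R^{M\times N}$ independent of the errors. Its law may depend on all the $x_i$ and $\sigma_i$. It is *fixed* if it is nonrandom. It has *accuracy* $\Delta>0$ if some estimator $\hat\tau=\hat\tau(S,Sy)$ satisfies

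$$\sup_{f\in\mathcal F}\mathbb P_f\{\operatorname{dist}(\hat\tau,\tau)>\Delta\}\le\tfrac14 .$$

Let $\Delta_{\rm ran}(M)$ and $\Delta_{\rm fix}(M)$ be the infima of the accuracies of all sketches and of fixed sketches of size $M$, respectively.

The vector $Sy$ is maintained online by adding $y_i$ times the $i$th column of $S$, in any order of arrival. The size counts only storage that depends on the responses. The matrix $S$ is not counted.

Define the precision of an interval $I$ by $\mu(I)=\sum_{x_i\in I}\sigma_i^{-2}$, and write $\mu(t,h)=\mu([t-h,t+h])$. We always assume

$$\sum_{i=1}^N\sigma_i^{-2}\ge8.\tag{2.1}$$

Put

$$r(t)=\min\{h>0:h^3\mu(t,h)\ge1\},\qquad r_*=\max_t r(t),\qquad \rho=\|r\|.$$

Inclusion of intervals shows that $r$ is 1-Lipschitz. Moreover $0<r\le1/2$, and

$$\mu\big((t-r(t),\,t+r(t))\big)\le r(t)^{-3}\le\mu(t,r(t)).\tag{2.2}$$

Finally, put

$$W(h)=\int_0^1\frac{dt}{\mu(t,h)},\qquad h_M=\min\{h\ge r_*:W(h)\le Mh^4\}.$$

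Both minima exist by right continuity, and $h_M\le1$ by (2.1).

**Theorem 1.** *Assume (2.1). For every $M\ge20$,*

$$\tfrac18h_M^{3/2}\le\Delta_{\rm ran}(M)\le Ch_M^{3/2}.$$

*The lower bound holds for every $M\ge1$. The upper bound is attained by a sketch in which each observation changes at most 12 stored numbers.*

**Theorem 2.** *Assume (2.1). For every $M\ge1$,*

$$c\Big(r_*^{3/2}+\frac{\rho}{\sqrt M}+(16M)^{-M/2}\Big)\le\Delta_{\rm fix}(M)\le C\Big(r_*^{3/2}+\frac{\rho}{\sqrt M}+M^{-cM}\Big).$$

Since $W(r_*)\le r_*^3$, we have $h_M=r_*$ for $M\ge1/r_*$. Thus the optimal accuracy from the full data is of order $r_*^{3/2}$.

### 2.2. Local second differences

We first turn the kink into a vector with at most three nonzero entries.

**Definition 2.** A *grid* consists of points $t_j$ and radii $0<\ell_j\le10^{-3}$, $j\in\mathbb Z$, with $t_{j+n}=t_j+1$ and $\ell_{j+n}=\ell_j$, where $n$ is a multiple of 7. We require $\mu(t_j,\ell_j)>0$ and

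$$7\max(\ell_j,\ell_{j+1})\le t_{j+1}-t_j\le10\min(\ell_j,\ell_{j+1}).\tag{2.3}$$

**Lemma 1.** *Let $\ell$ be periodic and $0.01$-Lipschitz, with $r\le\ell\le10^{-3}$. For any $t_0$ there is a grid with $\ell_j=\ell(t_j)$. If $\ell$ is constant, the grid is equally spaced and $n$ does not depend on $t_0$.*

*Proof.* Since $\Lambda=\int_0^1dt/\ell(t)\ge1000$, some multiple $n$ of 7 satisfies $8\le\Lambda/n\le9$. Choose the points so that $\int_{t_j}^{t_{j+1}}dt/\ell(t)=\Lambda/n$. On each such interval, $\ell$ varies by a factor of at most $e^{0.09}<1.1$. This gives (2.3), and (2.2) gives $\mu(t_j,\ell_j)>0$. □

The windows $J_j=[t_j-\ell_j,t_j+\ell_j]$ of a grid are disjoint. Define

$$v_j=\frac1{\mu(J_j)},\qquad \bar x_j=v_j\sum_{x_i\in J_j}\frac{x_i}{\sigma_i^2},\qquad \bar y_j=v_j\sum_{x_i\in J_j}\frac{y_i}{\sigma_i^2},$$

$$D_j=\frac{\bar y_{j+1}-\bar y_j}{\bar x_{j+1}-\bar x_j}-\frac{\bar y_j-\bar y_{j-1}}{\bar x_j-\bar x_{j-1}}.$$

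The vector $D\in\mathbb R^n$, indexed modulo $n$, is linear in $y$. Unrestricted sums over $j$ run over one period. Write

$$\ell_*=\max_j\ell_j,\qquad v_*=\max_jv_j,\qquad V=\sum_jv_j,\qquad \tilde v_j=v_{j-1}+v_j+v_{j+1}.$$

Let $j_0$ be the index of a grid point nearest to $\tau$.

**Lemma 2.** *For $f=a\kappa_\tau+g\in\mathcal F$, we have $D/a=b+e+\xi$, where $b$ and $e$ are deterministic and:*

1. *$b_j=0$ unless $|j-j_0|\le1$. Summing over these three indices, $\sum b_j=1$ and $\sum\bar x_jb_j=\tau$.*
2. *$\sum_je_j^2/\ell_j\le C$.*
3. *The vector $a\xi$ is centered and does not depend on $f$, and $\mathbb E(\ell_j\xi_j)^2\le\mathbb E(a\ell_j\xi_j)^2\le C\tilde v_j$. The entries of $\xi$ within one residue class modulo 7 are independent.*

*Proof.* Let $m_j(t)$ be the weighted mean of $(x_i-t)_+$ over $J_j$. Put

$$s_j(t)=\frac{m_{j+1}(t)-m_j(t)}{\bar x_{j+1}-\bar x_j},\qquad B_j=s_j-s_{j-1}.$$

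Since $J_j$ lies to the left of $J_{j+1}$, we have $0\le s_j\le1$. Also $s_j=1$ to the left of $J_j$, and $s_j=0$ to the right of $J_{j+1}$. Hence $|B_j|\le1$, and $B_j$ vanishes outside the convex hull $I_j$ of $J_{j-1}\cup J_{j+1}$.

The functional defining $D_j$ annihilates affine functions, so Taylor's formula gives $\mathbb ED_j=\int B_jf''$. Here $f''=a(\delta_\tau+u)$ with $u=g''/a-1$ and $\|u\|\le2$. Set $b_j=B_j(\tau)$ for $j$ in a period centered at $j_0$, and set $e_j=\int B_ju$ and $\xi=(D-\mathbb ED)/a$.

The point $\tau$ lies between $J_{j_0-1}$ and $J_{j_0+1}$. This gives the support of $b$, and $\sum b_j=s_{j_0+1}(\tau)-s_{j_0-2}(\tau)=1$. Summation by parts gives

$$\sum\bar x_jb_j=\bar x_{j_0+1}-m_{j_0+1}(\tau)+m_{j_0-1}(\tau)=\tau.$$

Next, $e_j^2\le C\ell_j\int_{I_j}u^2$, and the intervals $I_j$ have bounded overlap. This proves assertion 2. Assertion 3 holds because the $\bar y_j$ in one period are independent with variances $v_j$, and both denominators in $D_j$ are at least $5\ell_j$. □

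### 2.3. Algorithms

Call an index *good* if its cyclic distance from $j_0$ is at most 2. If a point is within $\min_j\ell_j$ of $\tau$, then the index of its nearest grid point is good.

The first algorithm looks for a good index. Let $E_k\subset\mathbb R^n$ be the space of vectors supported on $\{k-1,k,k+1\}$.

> **Algorithm 1 (Locate).**
>
> **Require:** a grid and a matrix $G\in\mathbb R^{m\times n}$.
>
> 1. Accumulate the $m$ statistics $GD$ online.
> 2. Return an index $k$ minimizing $\operatorname{dist}(GD,GE_k)$.

Since $b\in E_{j_0}$, the triangle inequality shows that the output is good whenever

$$\operatorname{dist}(Gb,GE_k)>2|G(e+\xi)|\quad\text{for every index $k$ that is not good.}\tag{2.4}$$

The second algorithm turns a good index into an estimate of $\tau$. For an integer $m\ge1$, put

$$A_1=v_*+\frac Vm,\qquad A_2=\ell_*^3+\frac1m\sum_j\ell_j^3.$$

Split each residue class modulo 7 into $m$ buckets $\beta$, possibly empty, such that

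$$\sum_{j\in\beta}\tilde v_j\le8A_1,\qquad\sum_{j\in\beta}\ell_j^3\le8A_2.\tag{2.5}$$

To do so, give $j$ the load $\tilde v_j/A_1+\ell_j^3/A_2$. Each load is at most 4, and their sum is at most $4m$. Placing each index in the currently lightest bucket of its class therefore keeps all bucket loads at most 8. Let $\beta(j)$ be the bucket containing $j$.

> **Algorithm 2 (Refine).**
>
> **Require:** a grid, buckets satisfying (2.5), and signs $\eta_j\in\{-1,1\}$.
>
> 1. Accumulate the $7m$ statistics $Z_\beta=\sum_{j\in\beta}\eta_j\ell_jD_j$ online.
> 2. After the stream ends, take an index $k$ as input. Set $\hat D_j=\eta_jZ_{\beta(j)}/\ell_j$ for $|j-k|\le3$.
> 3. Return the point $\hat\tau$ of $[t_{k-3},t_{k+3}]$ nearest to $\sum_{|j-k|\le3}\bar x_j\hat D_j\big/\sum_{|j-k|\le3}\hat D_j$. Return $t_k$ if the denominator is zero.

The stored statistics do not depend on $k$. Several copies of the two algorithms can therefore be accumulated in the same pass and decoded one after another.

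**Lemma 3.** *In each of the following cases there is a random variable $X\ge0$ such that the stated bound holds for all good inputs $k$ simultaneously.*

1. *If the signs are independent and uniform, then $\operatorname{dist}(\hat\tau,\tau)\le X$, with $\mathbb EX^2\le C(\ell_*^3+A_1)$.*
2. *If all signs equal 1, then $\operatorname{dist}(\hat\tau,\tau)\le C\sqrt{A_2}+X$, with $\mathbb EX^2\le CA_1$.*

*Proof.* Put

$$U_\beta=\sum_{j\in\beta}\eta_j\ell_j(e_j+\xi_j),\qquad U=\max_{|j-j_0|\le5}|U_{\beta(j)}|.$$

Represent a good index by an integer $k$ with $|k-j_0|\le2$. The seven indices $|j-k|\le3$ contain the support of $b$ and lie in different buckets. For these indices, $\hat D_j/a=b_j+\zeta_j$ with $\zeta_j=\eta_jU_{\beta(j)}/\ell_j$. By (2.3), they also satisfy $\ell_j\asymp\ell_{j_0}$ and $|\bar x_j-\tau|\le C\ell_j$. Note that $\tau\in[t_{k-3},t_{k+3}]$.

If $\sum|\zeta_j|\le1/2$, Lemma 2 gives

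$$|\hat\tau-\tau|\le\left|\frac{\sum(\bar x_j-\tau)\zeta_j}{1+\sum\zeta_j}\right|\le CU.$$

Otherwise $U\ge c\ell_{j_0}$, and $|\hat\tau-\tau|\le t_{k+3}-t_{k-3}\le CU$ again.

For random signs, Lemma 2 and (2.5) give

$$\mathbb EU_\beta^2=\sum_{j\in\beta}\ell_j^2(e_j^2+\mathbb E\xi_j^2)\le C(\ell_*^3+A_1).$$

For signs equal to 1, they give

$$\Big(\sum_{j\in\beta}\ell_je_j\Big)^2\le\sum_{j\in\beta}\ell_j^3\,\sum_j\frac{e_j^2}{\ell_j}\le CA_2,\qquad \mathbb E\Big(\sum_{j\in\beta}\ell_j\xi_j\Big)^2\le CA_1.$$

Both assertions follow, since $U$ is a maximum over at most 11 nonrandom buckets. □

## 3. Error estimation from below

For a function $f$, write $\mathbf f=(f(x_i)/\sigma_i)_{i\le N}$. Let $\Pi$ be the orthogonal projection onto the row space of $S\operatorname{diag}(\sigma_1,\dots,\sigma_N)$. Its rank is at most $M$.

**Lemma 4.** *Suppose that a sketch has accuracy $\Delta$ and that the kinks of $f_0,f_1\in\mathcal F$ are more than $2\Delta$ apart. Then $\mathbb E|\Pi(\mathbf f_1-\mathbf f_0)|^2\ge1$.*

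*Proof.* The estimator is within $\Delta$ of the kink of $f_0$ with probability at least $3/4$ under $f_0$, and at most $1/4$ under $f_1$. The two laws of $(S,Sy)$ therefore have total variation distance at least $1/2$. Given $S$, the vector $Sy$ is a function of $\Pi(\mathbf f+\varepsilon)$. By Pinsker's inequality, the distance is at most $\frac12\mathbb E|\Pi(\mathbf f_1-\mathbf f_0)|$. Jensen's inequality finishes the proof. □

### 3.1. Random sketches

*Proof of the lower bound in Theorem 1.* Let $\chi(z)=3z^2-2z^3$ on $[0,1]$, extended by 0 on the left and by 1 on the right. Then $\int\chi''^2=12$. For $0<h<1$, put $\gamma=h^{3/2}/4$ and

$$d_t(x)=(x-t-\gamma)_+-(x-t)_++\gamma\chi\Big(\frac{x-t}h\Big).$$

This function vanishes outside $(t,t+h)$, so we may regard it as a function on $\mathbb T$. It satisfies $|d_t|\le\gamma$ and $d_t''=\delta_{t+\gamma}-\delta_t+u$, where $\|u\|^2=12\gamma^2/h^3<1$. Thus $\kappa_t$ and $\kappa_t+d_t$ belong to $\mathcal F$, and their kinks are $\gamma$ apart. If a sketch has accuracy $\Delta<h^{3/2}/8$, Lemma 4 gives

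$$\mathbb E|\Pi\mathbf d_t|^2\ge1\qquad\text{for every }t.\tag{3.1}$$

First take $h=r_*$ and $t$ with $r(t)=r_*$. By (2.2), $|\mathbf d_t|^2\le\gamma^2/r_*^3=1/16$, contradicting (3.1). Hence $\Delta\ge r_*^{3/2}/8$.

Now let $r_*\le h<h_M$, and suppose that $\Delta<h^{3/2}/8$. The norm of a principal submatrix of $\Pi$ is at most its trace, so (3.1) implies

$$1\le\gamma^2\mu(t,h)\;\mathbb E\sum_{x_i\in(t,t+h)}\Pi_{ii}.$$

Divide by $\mu(t,h)$ and integrate over $t$. This gives

$$W(h)\le\gamma^2h\,\mathbb E\operatorname{tr}\Pi\le Mh^4/16,$$

contradicting $h<h_M$. Therefore $\Delta\ge h_M^{3/2}/8$. □

### 3.2. Fixed sketches

Against a fixed sketch, the smooth part of $f$ can be chosen to cancel only what the sketch sees. The next lemma captures this by attaching a curve in $\mathbb R^M$ to the sketch.

**Lemma 5.** *Suppose that a fixed sketch of size $M$ has accuracy $\Delta$. There is a continuous, piecewise linear curve $\Gamma:\mathbb T\to\mathbb R^M$ such that*

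$$|\Gamma(t)-\Gamma(t')|\ge1\qquad\text{whenever }\operatorname{dist}(t,t')>2\Delta.\tag{3.2}$$

*Moreover, for every unit vector $\theta$, the function $\Phi=\theta\cdot\Gamma$ satisfies*

$$\|\Phi\|\le1,\qquad \Phi''=\sum_i\frac{\psi_i}{\sigma_i}\delta_{x_i},\qquad\int_0^1r^2\Phi'^2\le C,\tag{3.3}$$

*for some $\psi$ in the range of $\Pi$ with $|\psi|\le1$.*

*Proof.* For $z\in\mathbb R^N$, let

$$Q(z)=\inf_{g\in W^{2,2}(\mathbb T)}\big\{\|g''\|^2+|\Pi(z-\mathbf g)|^2\big\}.$$

This is a nonnegative quadratic form that depends only on $\Pi z$. Hence $Q(z)=|Tz|^2$ for an $M\times N$ matrix $T$ with $T=T\Pi$. Define $\Gamma(t)=T\boldsymbol\kappa_t$.

If (3.2) failed, some $g$ with $\|g''\|<1$ would satisfy $|\Pi(\boldsymbol\kappa_t-\boldsymbol\kappa_{t'}-\mathbf g)|<1$. This contradicts Lemma 4 for the pair $\kappa_t$, $\kappa_{t'}+g$.

Put $\psi=T^{\mathsf T}\theta$. It lies in the range of $\Pi$ and satisfies $(\psi\cdot z)^2\le Q(z)$. Consequently $|\psi|\le1$, and $|\psi\cdot\mathbf g|\le\|g''\|$ for every $g$. Taking $g=1$ gives $\sum_i\psi_i/\sigma_i=0$. Since

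$$\Phi(t)=\sum_i\frac{\psi_i}{\sigma_i}\kappa(t-x_i),$$

the formula for $\Phi''$ follows, and $\int_0^1\Phi=0$. We can therefore take a periodic $g$ with $g''=\Phi$. Then $\|\Phi\|^2=\psi\cdot\mathbf g\le\|\Phi\|$, so $\|\Phi\|\le1$.

For the last estimate, let $I(t)$ be the interval of length $r(t)$ centered at $t$. The difference of the means of $\Phi$ over its two halves, divided by $r(t)/2$, is a weighted average of $\Phi'$ over $I(t)$. Its absolute value is at most $Cr(t)^{-3/2}\|\Phi\|_{L^2(I(t))}$. By (2.2), the oscillation of $\Phi'$ on $I(t)$ is at most

$$\sum_{x_i\in I(t)}\frac{|\psi_i|}{\sigma_i}\le r(t)^{-3/2}\Big(\sum_{x_i\in I(t)}\psi_i^2\Big)^{1/2}.$$

Let $\nu=\Phi^2dx+\sum_i\psi_i^2\delta_{x_i}$, a measure of mass at most 2 on $\mathbb T$. We have shown that, for almost every $t$,

$$r(t)^2\Phi'(t)^2\le C\,\frac{\nu(I(t))}{r(t)}.$$

If $x\in I(t)$, the Lipschitz property gives $r(t)\ge2r(x)/3$ and $\operatorname{dist}(x,t)\le r(x)$. Hence $\int_0^1\mathbf 1\{x\in I(t)\}\,dt/r(t)\le3$ for each $x$. Fubini's theorem completes the proof. □

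*Proof of the lower bound in Theorem 2.* The term $r_*^{3/2}$ was obtained in Section 3.1. Put $\gamma=3\Delta$. We may assume $\gamma\le1/2$, since otherwise the claim is immediate. Summing (3.3) over coordinates gives

$$\int_0^1|\Gamma|^2\le M,\qquad\int_0^1r^2|\Gamma'|^2\le CM.$$

By (3.2) and the Cauchy–Schwarz inequality, $1\le\gamma\int_t^{t+\gamma}|\Gamma'(s)|^2ds$ for every $t$. Multiply by $(r(t)-\gamma)_+^2$, which is at most $r(s)^2$ on the range of integration, and integrate over $t$. We obtain $\|(r-\gamma)_+\|^2\le CM\gamma^2$. Therefore $\rho\le C\gamma\sqrt M$, which gives the second term.

For the third term, take $q=\lfloor1/\gamma\rfloor$ equally spaced points of $\mathbb T$. After a suitable rotation, the average of $|\Gamma|^2$ over them is at most $M$. At least $q/2$ of their images then lie in the ball of radius $\sqrt{2M}$. These images are 1-separated by (3.2), so comparing volumes gives

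$$q/2\le(1+2\sqrt{2M})^M\le(16M)^{M/2}.$$

Since $1/\gamma\le2q$, we conclude that $\Delta\ge(16M)^{-M/2}/12$. □

## 4. Parameter selection

Accuracy $1/2$ requires no data. In proving the upper bounds, we may therefore assume that the claimed rate is smaller than any prescribed universal constant.

### 4.1. Random sketches

*Proof of the upper bound in Theorem 1.* Put $h=h_M$ and $H=h^{4/5}$, with $h$ small. We use two grids, of constant radii $H$ and $h$. All random matrices and signs are independent.

**Step 1: six statistics.** Since $h\ge r_*$, every closed interval of radius $h$ has precision at least $h^{-3}$. A window of radius $H$ contains at least $H/(2h)$ disjoint such intervals. On the coarse grid, $n\le1/(7H)$, and hence

$$v_*\le2h^4/H=2H^4,\qquad V\le H^3.$$

Lemma 2 gives $\mathbb E|e+\xi|^2\le C(H+V/H^2)\le CH$.

Apply Algorithm 1 with a $6\times n$ matrix $G$ of independent standard normal entries. By Markov's inequality,

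$$\mathbb P\{2|G(e+\xi)|\ge H^{3/8}\}\le CH^{1/4}.$$

If $k$ is not good, then $Gb$ and $GE_k$ involve disjoint sets of columns. Thus $\operatorname{dist}(Gb,GE_k)$ is distributed as $|b|$ times the length of a standard normal vector in $\mathbb R^3$. Since $|b|\ge3^{-1/2}$, this distance is at most $H^{3/8}$ with probability at most $CH^{9/8}$. A union bound over $k$ shows that (2.4) fails with probability at most $CH^{1/8}$.

**Step 2: seven statistics.** Pass the index from Step 1 to Algorithm 2 on the same grid, with $m=1$ and random signs. Lemma 3 gives $\mathbb EX^2\le CH^3=Ch^{12/5}$. Outside a further event of probability $Ch^{2/5}$, the estimate is within $h$ of $\tau$. It then supplies a good index for any grid of constant radius $h$.

**Step 3: the remaining statistics.** For the grid of radius $h$, the average of $V$ over the offset $t_0$ is $nW(h)$. Choose an offset with $V\le nW(h)\le Mh^3$. Also $v_*\le h^3$. Apply Algorithm 2 with random signs and

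$$m=\lfloor(M-13)/7\rfloor\ge M/26.$$

Lemma 3 gives $\mathbb EX^2\le Ch^3$. For a large enough $C$, the event $X>Ch^{3/2}$ has probability at most $1/8$. For small $h$, Steps 1 and 2 fail with total probability at most $1/8$. The accuracy is therefore $Ch^{3/2}$.

The sketch has $6+7+7m\le M$ rows. An observation affects at most three entries of $D$ on each grid, so it changes at most $6+3+3=12$ statistics. □

**Remark 1.** Steps 1 and 2 use only the inequality $h\ge r_*$. If a second pass is allowed, we can run them with $h=r_*$ and then compute just the seven relevant values $D_j$ on the fine grid. Lemma 3 with singleton buckets shows that these twenty statistics have accuracy $Cr_*^{3/2}$. The additional error in Theorem 1 is thus the cost of choosing all statistics in advance. See [17] for related gains from adaptivity in approximating singular functions.

### 4.2. Fixed sketches

Here the grids must follow the local noise level.

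**Lemma 6.** *If $\lambda>0$ and $r_*+\lambda\le10^{-3}$, there is a grid $\mathcal G_\lambda$ with*

$$\lambda\le\ell_j\le r_*+\lambda,\qquad v_*\le r_*^3,\qquad V\le C\rho^2,\qquad\sum_j\ell_j^3\le C(\rho^2+\lambda^2).$$

*Proof.* The function $R(t)=\max_s\{r(s)-|t-s|/100\}$ is periodic and $0.01$-Lipschitz, and $r\le R\le r_*$. A maximizer $s$ satisfies $|t-s|\le100r(s)$, and $r\ge r(s)/2$ within distance $r(s)/2$ of $s$. Hence the mean of $r$ over $[t-101r(s),t+101r(s)]$ is at least $r(s)/404\ge R(t)/404$. The $L^2$ boundedness of the Hardy–Littlewood maximal operator now gives $\|R\|\le C\rho$.

Apply Lemma 1 to $\ell=R+\lambda$. By (2.2), $v_j\le r(t_j)^3\le R(t_j)^3$. For $F=R$ and for $F=\ell$, the Lipschitz property gives

$$F(t_j)^3\le C\int_{t_j-F(t_j)}^{t_j+F(t_j)}F^2 .$$

These intervals lie in disjoint windows. Summing over $j$ proves the last two estimates. □

**Lemma 7.** *There are universal constants $K\ge1$, $c_0>0$ and $C_0$ with the following property. If $\Delta\le c_0$ and $\Delta^2\ge Kr_*^3$, then some fixed sketch has accuracy $\Delta$ and size at most*

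$$C_0\Big(\frac{\rho^2}{\Delta^2}+\frac{L}{\log L}\Big),\qquad L=\log\frac1\Delta .$$

*Proof.* We choose $K$ large and then $c_0$ small. Put $m=\lceil20L/\log L\rceil$. Let $p\ge1$ be the least integer for which $\lambda_0=2^p\Delta\ge\rho\sqrt m$. We use the grids $\mathcal G_\lambda$ for $\lambda=\lambda_0,\lambda_0/2,\dots,2\Delta$.

Since $\rho\le r_*\le\Delta^{2/3}$, we have $r_*+\lambda_0\le3\Delta^{2/3}\sqrt m$. For small $c_0$, all these grids therefore exist and satisfy $m^2\ell_*\le1$.

**Step 1: one matrix that locates every kink.** On $\mathcal G_{\lambda_0}$ we have $n\le1/\Delta$. We claim that some $G\in\mathbb R^{m\times n}$ has the following properties.

- (a) $|Gz|\ge m^{1/4}\max_j|z_j|$ for every $z$ supported on two disjoint triples of consecutive indices.
- (b) The operator norm of $G\operatorname{diag}(\sqrt{\ell_j})$ is at most 2.
- (c) $\mathbb E|G\xi|^2\le C$ for every $f\in\mathcal F$, where the expectation is over the errors.

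Draw $G$ with independent standard normal entries. The squared distance of one column from the span of five others has the $\chi^2_{m-5}$ law. The Chernoff bound $\mathbb P\{\chi_q^2\le x\}\le(\mathrm ex/q)^{q/2}$, valid for $x\le q$, shows that this squared distance is below $\sqrt m$ with probability at most $m^{-m/5}\le\Delta^3$ when $c_0$ is small. Thus (a) fails with probability at most $6n^2\Delta^3\le1/4$.

For (b), use $\sum_j\ell_j\le1/7$ and compute, in Frobenius norm,

$$\mathbb E\Big\|G\operatorname{diag}(\ell_j)G^{\mathsf T}-\Big(\sum_j\ell_j\Big)I\Big\|_F^2=(m^2+m)\sum_j\ell_j^2\le1 .$$

Hence (b) fails with probability at most $1/9$.

For (c), recall that $a\xi$ does not depend on $f$ and that $|a|\ge1$. The mean of $|G(a\xi)|^2$ over both $G$ and the errors is at most $CmV/\lambda_0^2\le C$. With a larger constant, (c) therefore fails with probability at most $1/4$. The three probabilities sum to less than 1, which proves the claim.

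Fix such a matrix $G$. By (b) and Lemma 2, $|Ge|\le C$ for every $f\in\mathcal F$. By (a), $\operatorname{dist}(Gb,GE_k)\ge m^{1/4}/3$ whenever $k$ is not good. By (c) and (2.4), Algorithm 1 fails with probability at most $C/\sqrt m\le1/8$.

**Step 2: successive refinement.** On $\mathcal G_\lambda$, use Algorithm 2 with all signs equal to 1 and with

$$m_\lambda=\Big\lceil K\Big(1+\frac{\rho^2}{\lambda\Delta}\Big)\Big\rceil$$

buckets per residue class. Lemma 6 and the inequalities $Kr_*^3\le\Delta^2\le\lambda\Delta$ give

$$A_1\le C\lambda\Delta/K,\qquad A_2\le C(\lambda^3+\lambda^2/K).$$

For large $K$ and small $c_0$, the deterministic term in Lemma 3 is at most $\lambda/4$. The random term exceeds $\lambda/4$ with probability at most $C\Delta/(K\lambda)$. These probabilities sum over all levels to at most $C/K\le1/8$.

Outside the failure events, a good index on $\mathcal G_\lambda$ produces an estimate within $\lambda/2$ of $\tau$. That estimate supplies a good index on the next grid. We start from the index found in Step 1 and finish at $\lambda=2\Delta$, obtaining accuracy $\Delta$.

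**Step 3: size.** The number of rows is

$$m+7\sum_\lambda m_\lambda\le m+7(K+1)p+7K\rho^2/\Delta^2 .$$

Since $p\le1+\log_2(1+\rho\sqrt m/\Delta)\le C(m+\rho^2/\Delta^2)$, the lemma follows. □

*Proof of the upper bound in Theorem 2.* Put $c_1=1/(2C_0)$ and

$$\Delta=K_1\big(r_*^{3/2}+\rho/\sqrt M+M^{-c_1M}\big),\qquad K_1^2\ge\max(K,2C_0).$$

We may assume $\Delta\le c_0$. If $K_1$ is a large enough universal constant, this forces $c_1\log M\ge1$. Since $\mathrm e\le L\le c_1M\log M$, we then have $L/\log L\le c_1M$. Also $\rho^2/\Delta^2\le M/K_1^2$. The sketch of Lemma 7 therefore has at most $M$ rows. □

## 5. An illustrative example

For equally spaced data, three different norms of the noise profile govern the accuracy.

**Corollary 1.** *Let $x_i=i/N$ and $\sigma_i=\sigma(x_i)$, where $\sigma$ is a fixed positive continuous function on $\mathbb T$. For all $N\ge N_0(\sigma)$,*

$$\Delta_{\rm ran}(M)\asymp\Big(\frac{\|\sigma\|_{L^\infty}^2}{N}\Big)^{3/8}+\Big(\frac{\|\sigma\|_{L^2}^2}{MN}\Big)^{3/10}\qquad\text{if }M\ge20,$$

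$$\Delta_{\rm fix}(M)\asymp\Big(\frac{\|\sigma\|_{L^\infty}^2}{N}\Big)^{3/8}+\Big(\frac{\|\sigma\|_{L^1}^2}{M^2N}\Big)^{1/4}\qquad\text{if }M\ge\frac{C\log N}{\log\log N}.$$

*The implied constants do not depend on $\sigma$.*

*Proof.* Uniformly in $t$ and in $N^{-1/2}\le h\le N^{-1/6}$, we have $\mu(t,h)=(1+o(1))\,2Nh/\sigma(t)^2$. Hence

$$r(t)\sim\Big(\frac{\sigma(t)^2}{2N}\Big)^{1/4},\qquad \rho^2\sim\frac{\|\sigma\|_{L^1}}{\sqrt{2N}},\qquad h_M\sim\max\Big\{r_*,\Big(\frac{\|\sigma\|_{L^2}^2}{2MN}\Big)^{1/5}\Big\},$$

uniformly in $t$ and $M$. In the range stated for fixed sketches, $M^{-cM}\le N^{-1/2}\le r_*^{3/2}$ for large $N$. Now apply Theorems 1 and 2. □

For fixed $\sigma$, both kinds of sketch reach the full-data rate exactly when $M$ is at least of order $N^{1/4}$. For smaller sizes they behave differently. A random sketch of size 20 has accuracy of order $N^{-3/10}$. By Theorem 2, fixed sketches of bounded size are not even consistent, and they need at least order $\log N/\log\log N$ rows to achieve any polynomial rate.

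## 6. Application to interface determination

We return to the algorithm of [1]. Its matrix $A_N$ does not depend on the responses. Its vector $b_N$ consists of the moments

$$\sum_{i=1}^Nw_i\,y_i\,\phi_j(x_i),\qquad j=-1,\dots,M+1,\tag{6.1}$$

where the $\phi_j$ are cubic B-splines and $w_i\ge0$. For every regularization parameter, the reconstructed spline and its derivatives are functions of (6.1).

**Theorem 3.** *Assume (2.1). Take any fixed partition of $[0,1]$ into $M$ knot intervals and any fixed nonnegative weights. If the sketch (6.1) has accuracy $\Delta$, then $\Delta\ge cM^{-3/2}$.*

*Proof.* Let $\Gamma$ be the curve of Lemma 5, and let $I$ be an open knot interval of length at least $1/M$. Every $\psi$ in the range of $\Pi$ has the form $\psi_i=\sigma_iw_iP(x_i)$ for a cubic spline $P$. By (3.3), every function $\Phi=\theta\cdot\Gamma$ therefore satisfies

$$\Phi''=\sum_{x_i\in I}w_iP(x_i)\delta_{x_i}\qquad\text{on }I,$$

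with $P$ a polynomial of degree at most 3. The restrictions of these functions to $I$ span a space of dimension at most 6. After an orthogonal change of coordinates, at most six components of $\Gamma$ are nonzero on $I$.

The corresponding polynomials change sign at most 18 times in total. Since $w_i\ge0$, there is a subinterval of length $1/(19M)$ on which each component is convex or concave. Divide it into five equal parts of length $s=1/(95M)$.

Let $\alpha_1,\dots,\alpha_5$ be the means of one component $\Phi$ over these parts. Since $\|\Phi\|\le1$, we have $|\alpha_k|\le s^{-1/2}$. On the middle part, the monotone function $\Phi'$ lies between $(\alpha_2-\alpha_1)/s$ and $(\alpha_5-\alpha_4)/s$. Thus $|\Gamma'|\le2\sqrt6\,s^{-3/2}$ there.

If $3\Delta>s$, the claim holds. Otherwise, apply (3.2) to two points of the middle part at distance $3\Delta$. This gives $1\le6\sqrt6\,\Delta s^{-3/2}$, and the claim follows. □

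This bound does not involve $N$ or the variances. More data or better weights cannot remove it. At $M\asymp N^{1/5}$, in the setting of Corollary 1, the moments (6.1) lose at least a factor of order $N^{1/20}$ against the best fixed sketch of the same size, and $N^{3/50}$ against the best random one.

## 7. Conclusions

For one kink on the circle, with known design and variances, Theorems 1 and 2 describe what linear online summaries can reveal about its position. With equally spaced data and a fixed positive continuous noise profile, the storage $M\asymp N^{1/5}$ recommended in [1] allows accuracy at best of order $N^{-3/10}$ when spent on B-spline moments. It allows $N^{-7/20}$ when spent on the best fixed statistics, and $N^{-9/25}$ when spent on the best random ones. The last two orders cannot be improved within their classes.

We have not optimized the constants, including the one in the exponent of $M^{-cM}$. Our constructions need the design in advance, and they do not treat several unknown kinks. The lower bounds that depend on $M$ do not cover nonlinear summaries or statistics chosen from earlier responses.
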